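# On the Limits of Spiked Eigenvalue Estimates: Minimax Bounds for General Entry Laws and Growth Rates of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ copies of $\mathbf y=T\mathbf x$, where $T$ is an unknown real $M\times M$ matrix and $\mathbf x$ has i.i.d. entries with finite moments. We ask how far the rate $N^{-1/2}$ for a spiked eigenvalue of $TT^\top$ can be improved. For every fixed entry law, it cannot be improved once $\liminf M/N$ exceeds the mass of the singular part of that law. The answer changes when $M\le N^{1-a}$ for a fixed $a>0$. Consider the laws, symmetric or positively skewed, that put mass of order $t^\gamma$ within distance $t$ of their left endpoint, where $0<\gamma<2$. Over this class, and for well-conditioned $T$, the minimax risk is
$$M^{-1/2}(M/N)^{1/\gamma}+(MN)^{-1/2}$$
up to a factor $N^\varepsilon$. A spectral gap of $N^\varepsilon(M/N)^{1/\gamma}$ suffices for this rate. When the gap is a small multiple of $(M/N)^{1/\gamma}$, the risk is at least of the order of the gap.

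## 1 Introduction

The leading eigenvalues of a covariance matrix measure the strength of its principal components, and in high dimensions their sample counterparts are biased. See [13, 5, 4] for the spiked model and [16, 3] for corrected estimates. Jing, Li, Xie, Zhang and Zhou [12, Theorem 6.1] recently gave the bound $N^{-1/2+\varepsilon}$ for the error of an averaged Bai–Ding estimate of a separated spike. Their bound has the same form for every entry law with finite moments and for every dimension with $\log M\asymp\log N$.

This paper studies how much an arbitrary estimator can gain over that bound. The gain turns out to depend on both the entry law and the dimension. We observe
$$\mathbf y_j=T\mathbf x_j,\qquad j=1,\dots,N,$$
where $T$ is an unknown real $M\times M$ matrix. Let $\sigma_1\ge\dots\ge\sigma_M$ be the eigenvalues of $\Sigma=TT^\top$. The target is the spike $\alpha=\sigma_1$. We use the following assumptions.

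**Assumption (B1).** $N\to\infty$ and $M=M_N\to\infty$. We write $\phi=M/N$.

**Assumption (B2).** The entries of $X=(\mathbf x_1,\dots,\mathbf x_N)$ are independent copies of a real variable $x$ with law $\nu$, where
$$\mathbb Ex=0,\qquad \mathbb Ex^2=1,\qquad \mathbb E|x|^q\le C_q\quad(q\in\mathbb N).$$

**Assumption (B3).** For a fixed $\tau\in(0,1/20]$ and some $\Delta=\Delta_N\ge0$, the matrix $T$ belongs to
$$\mathcal T(\Delta)=\{T:\ \tau\le\sigma_M,\ \ \sigma_1\le\tau^{-1},\ \ \sigma_1-\sigma_2\ge\Delta\}.$$

Up to a known normalizing constant, this is the model of [12] with real, identically distributed entries. The law $\nu$ is fixed unless a class of laws is specified. For a class $\mathcal P$, the minimax risk is
$$R(\mathcal P,\Delta)=\inf_{\hat\alpha}\ \sup_{\nu\in\mathcal P,\ T\in\mathcal T(\Delta)}\mathbb E|\hat\alpha-\alpha|,$$
where $\hat\alpha$ ranges over all functions of the data. We write $R(\nu,\Delta)$ when $\mathcal P=\{\nu\}$, that is, when the law is known.

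Let $f$ be the density of the absolutely continuous part of $\nu$. The singular mass and the Hellinger modulus of $\nu$ are
$$p=1-\int f,\qquad \omega(t)=\sup_{|s|\le t}\int\Big(\sqrt{f(y-s)}-\sqrt{f(y)}\Big)^2\,\mathrm dy .$$
We always have $\omega(t)\to0$ as $t\to0$. For laws with a density, the relevant scale is the $\rho$ at which $\omega(\rho)$ is of order $\phi$. It is $\sqrt\phi$ for Gaussian entries and $\phi$ for uniform or exponential entries.

The results fall into three parts.

**Lower bounds for every entry law.** Optimality results for spike estimation are available for Gaussian data; see [7], and [9] for local asymptotic normality in the two-sample problem. They do not say whether a given non-Gaussian law allows a better rate. We prove the lower bound $c\rho/\sqrt M$ for every small $\rho$ with $p+\omega(\rho)\le c\phi$. We also prove the lower bound $cN^{-1/2}$ whenever $\liminf\phi>p$. Both hold with $\nu$ known and require no smoothness. In particular, the exponent in [12] cannot be improved for any law with a density when $M\asymp N$, or for any law at all when $\liminf\phi>1$.

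**Faster rates when $\phi\to0$.** Irregular densities allow fast estimation in fixed dimension [11], and in regression with uniform noise [25]. For the columns of $T$, Auddy and Yuan [2] found the minimax rate $\sqrt\phi$ over moment classes. A spike is a nonlinear scalar function of $T$, and we estimate it with an error smaller than $\rho$ by a further factor $\sqrt M$.

For $M\le N^{1-a}$ and the class $\mathcal E_\gamma$ of Definition 3.5, we determine the minimax risk up to $N^\varepsilon$. For $\gamma=1$, which covers uniform and exponential entries, it is
$$\frac{\sqrt M}{N}+\frac1{\sqrt{MN}} .$$
The second term is the price of not knowing $\nu$. The risk is polynomially smaller than $N^{-1/2}$ for every $M\asymp N^b$ with $0<b<1$. It is smallest, of order $N^{-3/4}$, at $M\asymp\sqrt N$.

**Minimal separation.** For Gaussian data, a spike over a white bulk must exceed it by $\sqrt\phi$ to be consistently detected [5, 19]. Smooth non-Gaussian noise can move such thresholds by a constant factor [20, 14]. Over $\mathcal E_\gamma$, and again for $M\le N^{1-a}$, we show that the polynomially smaller gap $N^\varepsilon\phi^{1/\gamma}$ suffices for the rate above. Conversely, for every law and every $\rho$ as in the first part, a spike with gap $\rho$ cannot be located within $\rho/2$ uniformly over the unknown bulk.

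The results have three limitations. The upper bounds lose a factor $N^\varepsilon$. Our estimator uses the parameters of the class, including $\gamma$, and we do not claim that it runs in polynomial time. The lower bounds of Section 2 use nonsymmetric $T$, as the statement of [12, Theorem 6.1] allows, and do not cover the submodel $T=\Sigma^{1/2}$.

Section 2 states and proves the lower bounds. Section 3 states the upper bounds, which are proved in Section 4. Section 5 combines the two. No result of [12] is used in the proofs.

## 2 Lower bounds

### 2.1 Lower bounds for spiked eigenvalue estimates

Let $c_0>0$ be a sufficiently small absolute constant. We consider scales $\rho=\rho_N$ with
$$0<\rho\le c_0,\qquad p+\omega(\rho)\le c_0\phi. \tag{2.1}$$
For $\alpha_0\ge2$, let $\mathcal S(\alpha_0)$ be the set of $T$ with $\alpha\in[\alpha_0,6\alpha_0]$ and $\sigma_2,\dots,\sigma_M\in[1/6,1]$.

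**Theorem 2.1** (Separated spike). *Suppose that (B1) and (B2) hold. The following are true for all large $N$ and all $\alpha_0\ge2$.*

*(i) If (2.1) holds, then*
$$\inf_{\hat\alpha}\sup_{T\in\mathcal S(\alpha_0)}\mathbb P\Big(|\hat\alpha-\alpha|\ge \frac{c_0\alpha_0\rho}{\sqrt M}\Big)\ge c_0 .$$

*(ii) If $\liminf\phi>p$, then for some $c>0$ depending only on $\nu$ and $\liminf\phi$,*
$$\inf_{\hat\alpha}\sup_{T\in\mathcal S(\alpha_0)}\mathbb P\Big(|\hat\alpha-\alpha|\ge \frac{c\,\alpha_0}{\sqrt N}\Big)\ge c .$$

**Theorem 2.2** (Necessary separation). *Suppose that (B1), (B2) and (2.1) hold. Then, for all large $N$,*
$$\inf_{\hat\alpha}\sup_{T\in\mathcal T(\rho)}\mathbb P\big(|\hat\alpha-\alpha|\ge\rho/2\big)\ge\tfrac13 .$$

**Remark 2.3.** If $\alpha_0\ge1+2\sqrt\phi$, every $T\in\mathcal S(\alpha_0)$ satisfies
$$\frac1N\sum_{i\ge2}\frac{\sigma_i^2}{(\alpha-\sigma_i)^2}\le\frac14 .$$
For bounded $\phi$ this implies the separation condition (A4) of [12]. So Theorem 2.1 concerns spikes well above the phase transition. Note also that $\mathcal S(3)\subset\mathcal T(1)$.

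**Remark 2.4.** We describe three special cases.

I. Suppose that $\nu$ has a density with finite Fisher information $J$, and that $\phi\le1$. Then $\omega(t)\le Jt^2/4$. The theorems give the error $c(NJ)^{-1/2}$ and the necessary gap $c\sqrt{\phi/J}$.

II. Suppose that $\nu$ has any density and $\liminf\phi>0$. Then (2.1) holds for a fixed $\rho>0$. Hence no estimator is uniformly consistent on $\mathcal T(\rho)$.

III. The condition $\liminf\phi>p$ cannot be dropped. Take random signs, so that $p=1$, and let $\limsup\phi<1$. With probability tending to one, the rows of $X$ are linearly independent, and the only sign vectors in their span are the rows and their negatives [18]. This span is observed, so the data determine $\Sigma$ exactly.

### 2.2 A coupling lemma

Both theorems follow from one lemma on linear regression. Let $\Xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_N)$ be an $m\times N$ matrix. Let its entries and $x_1,\dots,x_N$ be i.i.d. with law $\nu$, and let $\mathbf c\sim\mathcal N(0,I_m)$ be independent of them. Put
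$$y_j=x_j+s_j,\qquad s_j=\rho\,m^{-1/2}\langle\mathbf c,\boldsymbol\xi_j\rangle,\qquad y=(y_1,\dots,y_N). \tag{2.2}$$

**Lemma 2.5.** *Let $m\ge\mathbb Ex^4$. On an extension of the probability space there is $\mathbf g\sim\mathcal N(0,I_m)$, independent of $(\Xi,y)$, such that*
$$\mathbb E\|\mathbf c-\mathbf g\|^2\le2N\big(\sqrt p+C\sqrt{\omega(\rho)}\big)^2,$$
*where $C$ is an absolute constant.*

The mutual information between $\mathbf c$ and the data may be infinite. We therefore set aside the most informative observations and charge one dimension for each, in the spirit of the dimension count in [24]. For the others we use Talagrand's inequality [22]: a probability measure $\mu$ on a Euclidean space can be coupled to the standard Gaussian measure $\mathsf G$ with mean square distance at most $2\,\mathrm{KL}(\mu\|\mathsf G)$.

*Proof.* Write $\omega=\omega(\rho)$. The square root of the modulus is subadditive, so $\omega(|s|)\le(1+|s|/\rho)^2\omega$. Also $\mathbb E(s_j/\rho)^4=3\,\mathbb E\|\boldsymbol\xi_j\|^4/m^2\le6$.

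**Step 1. Censoring.** Put $q_s(y)=\min\{f(y-s),4f(y)\}$. The measure $q_s(y)\,\mathrm dy$ is at most the law of $x+s$. Using independent randomization, we can therefore replace some of the $y_j$ by a symbol $*$ so that, given $(\Xi,\mathbf c)$, the resulting variables $\tilde y_j$ are independent with laws $P_{s_j}$, where
$$P_s=q_s(y)\,\mathrm dy+(p+p_s)\delta_*,\qquad p_s=\int\big(f(y-s)-4f(y)\big)_+\mathrm dy\le4\omega(|s|).$$
The last bound holds because $u\le4(\sqrt u-\sqrt v)^2$ when $u\ge4v$.

Let $Q=f(y)\,\mathrm dy+(p+\omega)\delta_*$, and let $\bar Q$ be its normalization. The inequalities $\log t\le t-1$ and $t\log t-t+1\le(t-1)^2$ give
$$\mathrm{KL}(P_s\|\bar Q)\le\int\Big(\frac{\mathrm dP_s}{\mathrm dQ}-1\Big)^2\mathrm dQ\le9\omega(|s|)+\frac{(p_s-\omega)^2}{p+\omega}\le C\omega\,(1+|s|/\rho)^4 .$$
Here we used $(\sqrt{q_s}+\sqrt f)^2\le9f$.

Let $S$ be the set of censored indices, and let $\mathcal I$ be the mutual information between $\mathbf c$ and $(\Xi,\tilde y)$. Then
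$$\mathcal I\le\sum_j\mathbb E\,\mathrm{KL}(P_{s_j}\|\bar Q)\le CN\omega,\qquad \mathbb E|S|\le N(p+C\omega). \tag{2.3}$$

**Step 2. Coupling.** The space $V=\operatorname{span}\{\boldsymbol\xi_j:j\in S\}$ is a function of $(\Xi,\tilde y)$. Decompose $\mathbf c=\mathbf c_V+\mathbf c_\perp$ along $V\oplus V^\perp$. By the chain rule, $\mathcal I$ is the sum of two expected divergences from standard Gaussian measures. The first is that of the law of $\mathbf c_V$ given $(\Xi,\tilde y)$. The second is that of the law of $\mathbf c_\perp$ given $(\Xi,\tilde y,\mathbf c_V)$.

Talagrand's inequality for the first law gives
$$\mathbb E\|\mathbf c_V\|^2\le\big(\sqrt{\mathbb E|S|}+\sqrt{2\mathcal I}\big)^2 .$$

Given $(\Xi,\tilde y,\mathbf c)$, the law of the censored values depends on $\mathbf c$ only through $(s_j)_{j\in S}$, hence only through $\mathbf c_V$. So the second law is unchanged if we also condition on $y$. Talagrand's inequality then provides a vector $\mathbf g_\perp$ that is standard Gaussian on $V^\perp$ given $(\Xi,\tilde y,\mathbf c_V,y)$ and satisfies $\mathbb E\|\mathbf c_\perp-\mathbf g_\perp\|^2\le2\mathcal I$.

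Add to $\mathbf g_\perp$ a fresh standard Gaussian vector on $V$, and call the sum $\mathbf g$. It is standard Gaussian and independent of $(\Xi,y)$. Moreover,
$$\mathbb E\|\mathbf c-\mathbf g\|^2\le\mathbb E\|\mathbf c_V\|^2+\mathbb E|S|+2\mathcal I\le2\big(\sqrt{\mathbb E|S|}+\sqrt{2\mathcal I}\big)^2 .$$
Now apply (2.3). ∎

### 2.3 Proof of Theorem 2.1

We first choose $m\le M-1$ and a constant $\kappa\in(0,1/2]$ such that
$$\mathbb E\|\mathbf c-\mathbf g\|^2\le2(1-\kappa)m,\qquad\rho\le\kappa/2. \tag{2.4}$$
In case (i), take $m=M-1$ and $\kappa=1/2$. In case (ii), fix $\delta>0$ with $p+\delta<\liminf\phi$. Take $m=\lceil(p+\delta)N\rceil$, $\kappa=\delta/(2p+2\delta)$ and a sufficiently small fixed $\rho$. In both cases Lemma 2.5 gives (2.4).

By (2.4), some coordinate $k$ satisfies $\mathbb Ec_kg_k\ge\kappa$. Consider the prior
$$T=\begin{pmatrix}\sqrt{\alpha_0}&\sqrt{\alpha_0}\,\mathbf b^\top\\0&I_m\end{pmatrix}\oplus I_{M-m-1},\qquad\mathbf b=\mathbf e_k+\frac{\rho\,\mathbf c}{\sqrt m}.$$
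The data are a function of $(\Xi,y)$ from (2.2) and of further independent rows. Hence they are independent of $\mathbf g$.

The spectrum of $\Sigma$ consists of $\alpha\ge\alpha_0$, of $\alpha_0/\alpha$, and of ones. Computing the trace gives
$$\frac\alpha{\alpha_0}+\frac1\alpha-1-\frac1{\alpha_0}=\|\mathbf b\|^2=1+\rho^2+\frac{2\rho u}{\sqrt m},\qquad u=c_k+\rho\,\frac{\|\mathbf c\|^2-m}{2\sqrt m}. \tag{2.5}$$
With probability $1-o(1)$ we have $\|\mathbf b\|\le2$, and then $T\in\mathcal S(\alpha_0)$.

We have $\mathbb Eug_k\ge\kappa-\rho\ge\kappa/2$ and $\mathbb Eu^4\le C$. Let $[\,\cdot\,]$ denote truncation at $\pm C'/\kappa$, with $C'$ so large that $\mathbb E[u]g_k\ge\kappa/4$. For every function $\hat u$ of the data,
$$\kappa/4\le\mathbb E\big([u]-[\hat u]\big)g_k\le\big(\mathbb E([u]-[\hat u])^2\big)^{1/2}.$$
Since $|[u]-[\hat u]|\le\min\{|u-\hat u|,2C'/\kappa\}$, it follows that $\mathbb P(|u-\hat u|>\kappa/8)\ge c\kappa^4$.

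We may assume that $\hat\alpha\ge\alpha_0$. Define $\hat u$ from $\hat\alpha$ through (2.5). The left side of (2.5) is $\alpha_0^{-1}$-Lipschitz on $[\alpha_0,\infty)$, so
$$|\hat\alpha-\alpha|\ge2\alpha_0\rho\,m^{-1/2}|\hat u-u| .$$
This proves both statements. ∎

### 2.4 Proof of Theorem 2.2

We hide a rank-one signal in a random bulk, each row of which is seen only through (2.2). Second-moment bounds for tests based on restricted observations are developed in [1]. Here the restriction comes from Lemma 2.5, and hypercontractivity controls the second moment.

**Step 1. The priors.** Let $m=\lfloor M/2\rfloor$, $\lambda\in\{0,7,14\}$ and $r=\lambda/\sqrt m$. Put
$$T=\begin{pmatrix}I_m&\rho H/\sqrt m\\0&I_m\end{pmatrix}\oplus I_{M-2m},\qquad H=\sqrt{1-r^2}\,H_0+r\,\boldsymbol\epsilon\,\mathbf w^\top .$$
Here $H_0$ and $\mathbf w$ have standard Gaussian entries and $\boldsymbol\epsilon$ has random signs, all independent. Let $\mathbb P_\lambda$ be the resulting law of the data.

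Each singular value $s$ of $\rho H/\sqrt m$ gives $\Sigma$ the two eigenvalues $\sigma(s)^{\pm1}$, where
$$\sigma(s)=1+s^2/2+s\sqrt{1+s^2/4},\qquad\sigma'\ge1 .$$
Let $\lambda\in\{7,14\}$. With probability $1-o(1)$, the largest singular value of $H/\sqrt m$ lies in $[\lambda-3,\lambda+3]$ and the second is at most $3$. On this event $T\in\mathcal T(\rho)$. Also $\alpha\le\sigma(10\rho)$ if $\lambda=7$, and $\alpha\ge\sigma(10\rho)+\rho$ if $\lambda=14$.

By the two-point testing bound, it suffices to show that $\mathbb P_7$ and $\mathbb P_{14}$ are each within $1/8$ of $\mathbb P_0$ in total variation.

**Step 2. One row.** Fix $\lambda\in\{7,14\}$. Given $\mathbf w$, the rows of $H$ are i.i.d., with density
$$\ell_{\mathbf w}(\mathbf c)=(1-r^2)^{-m/2}\exp\Big(-\frac{r^2(\|\mathbf c\|^2+\|\mathbf w\|^2)}{2(1-r^2)}\Big)\cosh\frac{r\langle\mathbf c,\mathbf w\rangle}{1-r^2}$$
with respect to $\mathsf G$. In the model (2.2), define
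$$\mathcal L_{\mathbf w}=\mathbb E[\ell_{\mathbf w}(\mathbf c)\mid\Xi,y],\qquad K(\mathbf w,\mathbf w')=\mathbb E[(\mathcal L_{\mathbf w}-1)(\mathcal L_{\mathbf w'}-1)\mid\Xi].$$
Since $\mathbf g$ is independent of $(\Xi,y)$, we have $\mathcal L_{\mathbf w}-1=\mathbb E[\ell_{\mathbf w}(\mathbf c)-\ell_{\mathbf w}(\mathbf g)\mid\Xi,y]$.

Now let $\mathbf w$ be an independent standard Gaussian vector. Then
$$\ell_{\mathbf w}(\mathbf c)-e^{-\lambda^2/2}\cosh(r\langle\mathbf c,\mathbf w\rangle)\to0$$
in probability. Both terms are bounded in $L^4$, because $\mathbb Ee^{t\langle\mathbf c,\mathbf w\rangle/\sqrt m}=(1-t^2/m)^{-m/2}$. So the convergence holds in $L^2$, and the same is true with $\mathbf g$ in place of $\mathbf c$.

We have $(\cosh u-\cosh v)^2\le|u-v|(\cosh u+\cosh v)^2$. Together with Cauchy–Schwarz, Lemma 2.5 and (2.1), this gives
$$\mathbb EK(\mathbf w,\mathbf w)\le C\big(m^{-1}\mathbb E\|\mathbf c-\mathbf g\|^2\big)^{1/2}+o(1)\le C\sqrt{c_0}+o(1). \tag{2.6}$$

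**Step 3. All rows.** Fix a small $\eta>0$ and condition on $\Xi$. Let $\mathcal G=\{\mathbf w:K(\mathbf w,\mathbf w)\le\eta^2\}$. For $\mathbf w'\in\mathcal G$, let $\psi$ be the even part of the function $\mathbf c\mapsto\mathbb E[\mathcal L_{\mathbf w'}-1\mid\Xi,\mathbf c]$. It has mean zero and $L^2(\mathsf G)$ norm at most $\eta$. Being even, it has a Hermite expansion that starts at degree two.

Let $U_r\psi(\mathbf w)=\int\psi(r\mathbf w+\sqrt{1-r^2}\,\mathbf z)\,\mathsf G(\mathrm d\mathbf z)$. Then
$$K(\mathbf w,\mathbf w')=\int\ell_{\mathbf w}\psi\,\mathrm d\mathsf G=U_r\psi(\mathbf w).$$
Nelson's theorem [17] states that $U_{1/\sqrt{q-1}}$ is a contraction from $L^2(\mathsf G)$ to $L^q(\mathsf G)$ for $q\ge2$. Thus, for $2\le q\le r^{-2}$,
$$\|U_r\psi\|_q\le\|U_{r\sqrt{q-1}}\psi\|_2\le r^2(q-1)\eta .$$
The case $q=2$ also bounds the $L^1$ norm. For $q>r^{-2}$ we use $|K(\cdot,\mathbf w')|\le\eta^2$ on $\mathcal G$. Hence $\|\mathbf 1_{\mathcal G}K(\cdot,\mathbf w')\|_q\le r^2q\eta$ for all integers $q\ge1$, and
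$$\int_{\mathcal G}e^{mK(\mathbf w,\mathbf w')}\,\mathsf G(\mathrm d\mathbf w)\le1+\sum_{q\ge1}\frac{(\lambda^2\eta q)^q}{q!}\le1+C\eta. \tag{2.7}$$

The likelihood ratio $\mathcal L=\mathrm d\mathbb P_\lambda/\mathrm d\mathbb P_0$ is the integral over $\mathbf w$ of a product of $m$ copies of $\mathcal L_{\mathbf w}$. Under $\mathbb P_0$ these copies are independent given $\Xi$. Let $\tilde{\mathcal L}$ be the same integral restricted to $\mathcal G$. Since $1+K\ge0$, (2.7) gives
$$\mathbb E_0\tilde{\mathcal L}^2=\mathbb E\iint_{\mathcal G\times\mathcal G}(1+K)^m\,\mathrm d\mathsf G\,\mathrm d\mathsf G\le1+C\eta .$$
Also $\mathbb E_0\tilde{\mathcal L}=1-\pi$, where $\pi=\mathbb P(\mathbf w\notin\mathcal G)\le\eta^{-2}(C\sqrt{c_0}+o(1))$ by (2.6). Therefore
$$\mathbb E_0|\mathcal L-1|\le\pi+\sqrt{C\eta+2\pi}.$$
Choosing first $\eta$ and then $c_0$ small completes the proof. ∎

## 3 Upper bounds

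### 3.1 Notation and basic tools

In Sections 3 and 4 we have $M\le N$. The norm of a matrix is its operator norm. We write $E^o$ for the off-diagonal part of $E$ and $\circ$ for the entrywise product. The symbol $\top$ denotes the transpose, also for complex matrices. Scalar functions act on vectors coordinatewise.

**Definition 3.1** (Stochastic domination). An event has *high probability* if its complement has probability $O(N^{-D})$ for every $D$. We write $\xi\prec\zeta$ if, for every $\varepsilon>0$, the event $|\xi|\le N^\varepsilon\zeta$ has high probability. All such statements are uniform in $T$, in $\nu$ and in the indices.

We recall several standard inequalities; see [6, 8, 23].

**Lemma 3.2.**

*(i) (Rosenthal) Under (B2), $\mathbb E|\mathbf a^\top\mathbf x|^q\le C'_q\|\mathbf a\|^q$. In particular, $\mathbf a^\top\mathbf x\prec\|\mathbf a\|$.*

*(ii) (Efron–Stein) Let $Z$ be a function of independent variables, and let $Z^{(k)}$ be obtained by resampling the $k$th. Then $\operatorname{Var}Z\le\frac12\sum_k\mathbb E(Z-Z^{(k)})^2$.*

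*(iii) (Matrix Bernstein) Let $\bar\Phi$ be the mean of $n$ independent copies of an $M\times M$ matrix $\Phi$. If $\|\Phi\|\le B$ and $\|\mathbb E\Phi\Phi^\top\|,\|\mathbb E\Phi^\top\Phi\|\le v$, then*
$$\mathbb P(\|\bar\Phi-\mathbb E\Phi\|\ge t)\le2Me^{-nt^2/(2v+2Bt)}.$$

*(iv) (Schur) $\|E\circ F\|\le\|E\|\|F\|$. Also, $\|E\|^2$ is at most the largest absolute row sum times the largest absolute column sum.*

*(v) (Vapnik–Chervonenkis) For $n$ i.i.d. points in $\mathbb R^M$, the empirical and true masses of all half-spaces agree within $t$, except with probability at most $8(n+1)^{M+1}e^{-nt^2/32}$.*

We split the sample into a bounded number of *batches*, each of size $2n\asymp N$. Given a matrix $A$, a function $g$ and a batch, put $\mathbf z_j=A\mathbf y_j$ and
$$\widehat C(g,A)=\frac1{2n}\sum_{j=1}^n\big(g(\mathbf z_{2j})-g(\mathbf z_{2j-1})\big)(\mathbf z_{2j}-\mathbf z_{2j-1})^\top,\qquad\widehat D(g,A)=\frac1{2n}\sum_{j=1}^{2n}\operatorname{diag}g(\mathbf z_j).$$
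The fluctuations of these matrices are smaller by a factor $\sqrt M$ in each fixed direction than in operator norm. The next definition records both bounds.

**Definition 3.3.** A centered real random matrix $W$ is a *$\beta$-noise* if
$$\|W\|\prec\beta\sqrt\phi,\qquad\sup_{\|\mathbf u\|=\|\mathbf v\|=1}\mathbb E(\mathbf u^\top W\mathbf v)^2\prec\beta^2/N .$$

This property is preserved by sums and by multiplication by bounded deterministic matrices. It is also preserved by taking the diagonal part, since $\sum_i|u_iv_i|\le1$.

**Lemma 3.4** (Noise bounds). *Let $AT=s(I+E)$ be deterministic, with $s\in[1/2,2]$, and let $0<h\le1$. Suppose that $\|E\|\le3h$, and that the rows of $E$ have norm at most $hN^{-c}$ for a fixed $c>0$. Let $g\in C^2(\mathbb R)$, and suppose that*
$$G(x)=\max_{0\le j\le2}\ \sup_{|t|\le h}h^j|g^{(j)}(sx+t)|$$
*satisfies $\mathbb EG(x)^2\le C\beta^2$ and $\sup_{\mathbb R}G\le C\beta\phi^{-1/2}$. Then $\widehat C-\mathbb E\widehat C$ and $\widehat D-\mathbb E\widehat D$ are $\beta$-noises.*

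*Proof.* Let $\mathbf z=s(I+E)\mathbf x$, and let $Z=\mathbf u^\top g(\mathbf z)$ for a unit vector $\mathbf u$. Resample the coordinate $x_k$ as $x_k'$, and put $t_k=s(x_k'-x_k)\prec1$. With high probability, every coordinate of $sE\mathbf x$ is at most $h$ in modulus, both before and after each resampling. On this event Taylor's formula gives
$$|Z-Z^{(k)}|\le|u_k|\big(G(x_k)+G(x_k')\big)+|t_k|\Big|\sum_{i\ne k}u_ig'(z_i)E_{ik}\Big|+\frac{t_k^2}{h^2}\sum_{i\ne k}|u_i|G(x_i)E_{ik}^2 .$$
We have $\|E^o\|\le6h$ and $\|E^o\circ E^o\|\le36h^2$. Summing the squares over $k$ therefore gives
$$\sum_k(Z-Z^{(k)})^2\prec\sum_iu_i^2\big(G(x_i)^2+G(x_i')^2\big).$$
Since $|Z|\le C\beta\sqrt N$ always, the exceptional event is negligible in expectation. By Efron–Stein, $\operatorname{Var}Z\prec\beta^2$.

Let $\mathbf z'$ be an independent copy of $\mathbf z$, and let $\Phi=(g(\mathbf z)-g(\mathbf z'))(\mathbf z-\mathbf z')^\top$. All moments of $\mathbf v^\top(\mathbf z-\mathbf z')$ are bounded. Truncating this factor at $N^\varepsilon$ gives $\mathbb E(\mathbf u^\top\Phi\mathbf v)^2\prec\beta^2$. This is the second property for $\widehat C$.

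Summing over a basis, we get $\|\mathbb E\Phi\Phi^\top\|+\|\mathbb E\Phi^\top\Phi\|\prec M\beta^2$. Moreover, $\|\Phi\|\le C\beta\sqrt N\|\mathbf z-\mathbf z'\|$. Discarding the event $\|\mathbf z-\mathbf z'\|>N^\varepsilon\sqrt M$ changes $\mathbb E\Phi$ by $O(\beta N^{-D})$ for every $D$. Lemma 3.2(iii) now gives the first property.

For $\widehat D$, use $\mathbb Eg(z_i)^2\le C\beta^2$ and the scalar Bernstein inequality. ∎

### 3.2 Main result

**Definition 3.5** (Laws with an edge). Fix $\gamma\in(0,2)$, $L\ge1$ and the constants $C_q$. The class $\mathcal E_\gamma$ consists of the laws in (B2) with the following two properties.

(E1) The support has a left endpoint $x_0\in[-L,-1/L]$, and $L^{-1}t^\gamma\le\nu([x_0,x_0+t])\le Lt^\gamma$ for $0<t\le1$.

(E2) Either $\nu$ is symmetric or $\mathbb Ex^3\ge1/L$.

No regularity is required away from $x_0$. Condition (E2) serves only to fix the signs of the coordinates.

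**Theorem 3.6** (Upper bounds). *Fix $a,\varepsilon\in(0,1)$. Suppose that (B1) holds with $M\le N^{1-a}$, and put $\rho_\gamma=\phi^{1/\gamma}$. Then, for all large $N$,*
$$R(\mathcal E_\gamma,\Delta)\le\frac{N^\varepsilon\rho_\gamma}{\sqrt M}+\frac C{\sqrt{MN}}\quad\text{if }\Delta\ge N^\varepsilon\rho_\gamma,$$
*and*
$$R(\mathcal E_\gamma,0)\le N^\varepsilon\rho_\gamma+\frac C{\sqrt{MN}} .$$
*For a known $\nu\in\mathcal E_\gamma$, the same bounds hold for $R(\nu,\cdot)$ without the term $C/\sqrt{MN}$.*

**Remark 3.7.** The first bound also applies to any eigenvalue of known position and multiplicity whose distance from the rest of the spectrum is at least $N^\varepsilon\rho_\gamma$. One replaces the largest eigenvalue in Section 4.3 by the mean of the corresponding cluster.

## 4 Proof of Theorem 3.6

We first find a matrix $A$ for which $AT$ is near the identity. We then use the edge of $\nu$ to bring $AT$ within about $\rho_\gamma$ of a multiple of the identity. Finally we remove the bias of the resulting estimate of $\alpha$.

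Each step uses fresh batches and is analyzed conditionally on the earlier ones. The final estimate is truncated to $[0,\tau^{-1}]$, and is set to zero if some step is undefined. The bounds to be proved exceed a fixed power of $1/N$, so we may restrict to events of high probability.

### 4.1 Initial estimate

**Lemma 4.1.** *From two batches one can compute a matrix $A$ such that, with high probability,*
$$\|AT\Pi-I\|\le N^{-a/13}.$$
*Here $\Pi$ is a signed permutation that preserves the law of $\mathbf x$ and depends on the data only through the first batch.*

*Proof.* **Step 1. Rows.** We use a minimum distance estimate, as in [8]. Define the distance between two laws on $\mathbb R^M$ as the largest Lévy distance between their projections on a unit vector. By Lemma 3.2(v), with high probability the empirical law of the first batch is within $\eta_0=N^{-a/3}$ of the true law.

From a countable dense subset of $\mathcal T(0)\times\mathcal E_\gamma$, choose $(\hat T,\hat\nu)$ whose law is within $2\eta_0$ of the empirical law. Put $B=\hat T^{-1}T$.

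Two laws with bounded moments and Lévy distance $O(\eta_0)$ have $q$th moments within $O(\sqrt{\eta_0})$ of each other. To see this, integrate by parts and cut the integral at $\pm\eta_0^{-1/(2q)}$. Let $\kappa_q$ and $\hat\kappa_q$ be the cumulants of $\nu$ and $\hat\nu$. For each fixed $q\ge2$, and uniformly for bounded $\mathbf a$, we obtain
$$\kappa_q\sum_k(B^\top\mathbf a)_k^q=\hat\kappa_q\sum_ka_k^q+O(\sqrt{\eta_0}). \tag{4.1}$$
The case $q=2$ gives $\|BB^\top-I\|\le C\sqrt{\eta_0}$.

There are constants $q_0$ and $c>0$ such that every $\nu\in\mathcal E_\gamma$ has $|\kappa_q|\ge c$ for some $3\le q\le q_0$. Otherwise a sequence of laws on $[-L,\infty)$ would converge in moments to the Gaussian law. Use such a $q$ in (4.1). Taking $B^\top\mathbf a=\mathbf e_1$ gives $|\hat\kappa_q|\ge|\kappa_q|-C\sqrt{\eta_0}$. Taking $\mathbf a=\mathbf e_i$ then gives
$$\sum_k|B_{ik}|^q\ge1-C\sqrt{\eta_0}.$$

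So each row of $B$ is within $\eta_1=C\eta_0^{1/4}$ of a signed coordinate vector. Different rows give different coordinates, because $B$ is nearly orthogonal. If $\nu$ is not symmetric, then $\kappa_3\ge1/L$ and $\hat\kappa_3\ge0$, and (4.1) with $q=3$ shows that all signs are positive. After replacing $T$ by $T\Pi$, we therefore have $B=I+E$, where $\|E\|\le3$ and the rows of $E$ have norm at most $\eta_1$.

**Step 2. Operator norm.** We take one FastICA step [10] with a particular nonlinearity. Let $\chi$ be smooth and bounded, with bounded derivatives, and equal to $-\int_0^\infty e^{-xt-t^2/2}\,\mathrm dt$ for $x\ge-L$. Then $\chi'-x\chi=1$ on the support of $\nu$. With $\mu=\mathbb E\chi'(x)$, this gives $\mathbb Ex\chi(x)=\mu-1$.

Let $\mathbf z=B\mathbf x$ and $\Gamma=\mathbb E\chi(\mathbf z)\mathbf x^\top$. By Taylor's formula,
$$\Gamma_{ii}=\mu-1+O(\eta_1),\qquad\Gamma_{ik}=E_{ik}\,\mathbb E\chi'(z_i)+O(E_{ik}^2)\quad(k\ne i),$$
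and $\mathbb E\chi'(z_i)=\mu+O(\eta_1)$. The terms $O(E_{ik}^2)$ have row sums $O(\eta_1^2)$ and column sums $O(1)$, so they form a matrix of norm $O(\eta_1)$. Hence, in operator norm,
$$\Gamma=\mu B-I+O(\eta_1),\qquad\mathbb E\widehat C(\chi,\hat T^{-1})=\Gamma B^\top=\mu I-B^\top+O(\eta_1).$$

On the second batch, let $\hat\mu$ be the mean of $\chi'(z_1)$, and put
$$A=\big(\hat\mu I-\widehat C(\chi,\hat T^{-1})\big)\hat T^{-1}.$$
Lemma 3.4 with $h=\beta=1$ gives $\|AT-B^\top B\|\prec\eta_1+\sqrt\phi$. Since $\eta_1=CN^{-a/12}$, the lemma follows. ∎

Replacing $T$ by $T\Pi$ changes neither $\Sigma$ nor the law of the remaining batches. From now on we take $\Pi=I$.

### 4.2 Refinement at the edge

Fix $\delta>0$ with $\delta\le a\gamma/200$ and $(6+12/\gamma)\delta\le\varepsilon$. Put $\eta_*=\rho_\gamma N^{12\delta/\gamma}$, which is at most $N^{-a/13}$.

Let $\eta\in[\eta_*,N^{-a/13}]$ be deterministic. Suppose that the current matrix $A$ satisfies
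$$\|AT-s_0I\|\le\eta\quad\text{for some }s_0\text{ with }|s_0-1|\le N^{-4\delta}. \tag{4.2}$$
Define
$$r=\eta N^\delta,\qquad h=\eta N^{4\delta},\qquad\beta=h^{1-\gamma/2}.$$
Then $h\le N^{-3\delta}$, and
$$\beta\sqrt\phi=h(\rho_\gamma/h)^{\gamma/2}\le\eta N^{-2\delta}. \tag{4.3}$$

Fix a smooth nondecreasing function $\theta$ that equals $-1$ on $(-\infty,-2]$, equals $0$ on $[2,\infty)$, and has $\theta'\ge1/4$ on $[-1,1]$. Let $\hat z$ be the minimum over one batch of the first coordinate $z_1$ of $A\mathbf y$. Put
$$g(z)=h^{1-\gamma}\,\theta\big((z-\hat z)/h\big).$$
Let $\hat m_0$ and $\hat m_1$ be the means of $g(z_1)$ and $g'(z_1)$ over another batch.

**Lemma 4.2** (Calibration). *With high probability, the equation $\mathbb Eg(sx)=\hat m_0$ has a unique solution $s>0$, and*
$$|s-s_0|\le\eta N^{\delta/2},\qquad\mathbb Eg'(sx)\asymp1,\qquad|\hat m_1-\mathbb Eg'(sx)|\le N^{-3\delta},\qquad|sx_0-\hat z|\le h/2 .$$
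*Moreover, for all $j\ge0$,*
$$\sup_{|t|\le h}|g^{(j)}(sx+t)|\le C_jh^{1-\gamma-j}\,\mathbf 1(x\le x_0+4h). \tag{4.4}$$

*Proof.* By (4.2) we have $z_1-s_0x_1\prec\eta$. With (E1), this gives $|\hat z-s_0x_0|\prec\eta+N^{-1/\gamma}\le2\eta$. So $|sx_0-\hat z|\le h/2$ for every $s$ with $|s-s_0|\le h/(4L)$. For these $s$, the definition of $g$ and (E1) give (4.4) and $\mathbb Eg'(sx)\asymp1$.

By (4.4), (E1), Bernstein's inequality and (4.3),
$$|\hat m_j-\mathbb Eg^{(j)}(s_0x)|\prec h^{-j}\big(\eta+\beta/\sqrt N\big)\le2\eta h^{-j},\qquad j=0,1 .$$
The derivative of $s\mapsto\mathbb Eg(sx)$ is $\mathbb Exg'(sx)$. It is nonpositive for all $s>0$, because $g'$ is supported on the negative axis. It is at most $-c$ when $|s-s_0|\le h/(4L)$. Hence the solution exists, is unique, and satisfies $|s-s_0|\prec\eta$. Finally, (4.4) gives $|\mathbb Eg'(sx)-\mathbb Eg'(s_0x)|\le C|s-s_0|/h$. ∎

We condition on this calibration. To any matrix $A'$ we attach the *coordinate* $E$ defined by $A'T=s(I+E)$. The coordinate of $A$ has norm less than $r$. The *update* of $A'$, computed from a fresh batch, is
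$$(I-\widehat F)A',\qquad\widehat F=\frac1{\hat m_1}\Big[\widehat C(g,A')^o+\frac{\widehat D(g,A')-\hat m_0I}{\hat z}\Big].$$
Its coordinate is $E^+=E-\widehat F(I+E)$.

**Lemma 4.3** (Contraction). *There is a polynomial map $P$ on $\mathbb C^{M\times M}$, with real coefficients, that has the following properties.*

*(i) For complex $E$ with $\|E\|\le r$, we have $\|P(E)\|\le CN^{-3\delta}\|E\|$.*

*(ii) For real $E$ with $\|E\|\le r$, we have $E^+=P(E)+W+O(\eta/N)$, where $W$ is a $\beta$-noise and the last term is deterministic.*

The map $P$ depends on $\nu$. It is used only in the analysis.

*Proof.* Write $\tilde{\mathbf x}=s\mathbf x$ and $\boldsymbol\zeta=E\tilde{\mathbf x}$, so that $\mathbf z=\tilde{\mathbf x}+\boldsymbol\zeta$. Define matrices $\Gamma_j$ and diagonal matrices $D_j$ by
$$(\Gamma_j)_{ik}=\frac1{j!}\mathbb E\big[g^{(j)}(\tilde x_i)\zeta_i^j\tilde x_k\big],\qquad(D_j)_{ii}=\frac1{j!}\mathbb E\big[g^{(j)}(\tilde x_i)\zeta_i^j\big].$$
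They are homogeneous polynomials of degree $j$ in $E$.

**Step 1. Operator norm bounds.** We claim that, for complex $E$,
$$\|\Gamma_j\|+\|D_j\|\le C_jh^{1-j}\|E\|^j. \tag{4.5}$$
Write $\zeta_i=E_{ii}\tilde x_i+\zeta_i'$. The variable $\zeta_i'$ is independent of $\tilde x_i$, and $\mathbb E|\zeta_i'|^l\le C\|E\|^l$. By (4.4) and (E1), $|\mathbb Eg^{(j)}(\tilde x)\tilde x^l|\le Ch^{1-j}$ for each fixed $l$. The binomial formula now bounds $D_j$ and the diagonal of $\Gamma_j$.

For $k\ne i$, we apply the cumulant expansion in $\tilde x_k$, which is exact for polynomials. With $\tilde\kappa_q$ denoting the cumulants of $\tilde x$, it gives
$$j!\,(\Gamma_j)_{ik}=\sum_{1\le q\le l\le j}\binom jl\binom lq\tilde\kappa_{q+1}\Big\{E_{ii}^{j-l}\,\mathbb E\big[g^{(j)}(\tilde x)\tilde x^{j-l}\big]\,\mathbb E(\zeta_i')^{l-q}\Big\}E_{ik}^q .$$
The factor in braces does not depend on $k$ and is $O(h^{1-j}\|E\|^{j-q})$. So each summand is a diagonal matrix times the $q$th entrywise power of $E^o$. That power has norm at most $(2\|E\|)^q$ by Lemma 3.2(iv). This proves (4.5).

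**Step 2. Definition of $P$.** For real $E$ with $\|E\|\le r$, expand $g(\tilde x_i+\zeta_i)$ to order $d_0$. This gives
$$\mathbb E\widehat C=\sum_{j\le d_0}\Gamma_j(I+E)^\top+\mathcal R_1,\qquad\mathbb E\widehat D=\sum_{j\le d_0}D_j+\mathcal R_2 .$$
Entrywise bounds show that $\|\mathcal R_1\|+\|\mathcal R_2\|\le CMh^{1-\gamma}N^{-3\delta(d_0+1)}$. Since $h^{-\gamma}\le N$, this is $O(\eta/N)$ for a large fixed $d_0$.

Let $F(E)$ be obtained from $\widehat F$ by substituting the two sums for $\widehat C$ and $\widehat D$. Put
$$P(E)=E-F(E)(I+E).$$
Lemma 3.4 applies, by (4.4), (E1) and $h^\gamma\ge\phi$. This proves (ii).

**Step 3. The linear term.** The matrix $\Gamma_0$ is a multiple of $I$ of norm $O(h)$, and $D_0=\hat m_0I$ by the choice of $s$. So $F(0)=0$. Next,
$$\Gamma_1^o=s^2\,\mathbb Eg'(\tilde x)\,E^o,\qquad D_1=\mathbb E[\tilde xg'(\tilde x)]\,(E-E^o).$$
We have $\mathbb E[\tilde xg'(\tilde x)]=(\hat z+O(h))\,\mathbb Eg'(\tilde x)$ and $|\hat z|\asymp1$. By Lemma 4.2, the linear part of $F$ is therefore $E+O(N^{-3\delta}\|E\|)$. By (4.5), the higher terms are $O(\|E\|^2/h)$, and $r/h=N^{-3\delta}$. This proves (i). ∎

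By Lemma 4.3 and (4.3), one update of $A$ gives $\|E^+\|\prec\eta N^{-2\delta}$. So with high probability the first bound in (4.2) holds again, with $s$ in place of $s_0$ and $\max\{\eta N^{-\delta},\eta_*\}$ in place of $\eta$.

We start from Lemma 4.1 with $s_0=1$, and repeat the calibration and the update. Since $\eta_*\ge N^{-1/\gamma}$, a bounded number of rounds leads to $\eta=\eta_*$. The total change in $s_0$ is $O(N^{-a/13+\delta/2})$, so the second bound in (4.2) holds throughout.

### 4.3 Removal of the bias

Take $\eta=\eta_*$ and calibrate once more. This calibration stays fixed from now on. For a matrix $A'$ with real coordinate $E$, put
$$\Lambda(E)=s^2\|A'^{-1}\|^2=\lambda_{\max}\big(T(I+E)^{-1}(I+E)^{-\top}T^\top\big).$$
If $\nu$ is known, then so is $s$, and we take $\Theta=\Lambda$. If $\nu$ is unknown, we take
$$\Theta(E)=\Lambda(E)\cdot\frac1M\operatorname{tr}\big[(I+E)(I+E)^\top\big]=\|A'^{-1}\|^2\cdot\frac1M\mathbb E\|A'\mathbf y\|^2 .$$
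In both cases $\Theta(0)=\alpha$.

In the first case $\Theta(E)$ can be computed exactly from $A'$. In the second case we replace the expectation by a mean over one final batch. Since $\operatorname{Var}\|A'\mathbf y\|^2\le CM$, each evaluation then has mean absolute error $O((MN)^{-1/2})$.

By Weyl's inequality, $|\Theta(E)-\alpha|\le Cr$ for real $\|E\|<r$. Evaluating $\Theta$ at $A$ therefore proves the bounds for $\Delta=0$.

Now let $\Delta\ge N^\varepsilon\rho_\gamma$, so that $r=o(\Delta)$. Let $\mathbb B$ be the complex ball $\{\|E\|<r\}$. For $E\in\mathbb B$, the matrix in the definition of $\Lambda$ is within $Cr$ of $\Sigma$. By the Bauer–Fike theorem and continuity, it has exactly one eigenvalue within $Cr$ of $\alpha$. Hence $\Theta$ extends holomorphically to $\mathbb B$, with $|\Theta-\alpha|\le Cr$.

Following Koltchinskii and Li [15], we insert independent estimates into the multilinear terms of a Taylor expansion. In our problem the Taylor coefficients depend on the unknown map $P$. We avoid them by using the polar form of a polynomial [21], which needs only function values.

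Let $d=\lceil1/\delta\rceil$. Update a matrix $A'$ separately with each of $d$ fresh batches. For nonempty $S\subset\{1,\dots,d\}$, the *child* $A'_S$ is the average of the updates indexed by $S$. We denote its coordinate by $E_S$ and give it the weight
$$w_S=(-1)^{d-|S|}|S|^d/d! .$$

**Lemma 4.4.** *Let $\Psi$ be holomorphic on $\mathbb B$ and real on real matrices, with $|\Psi-\alpha|\le Cr$. Let $A'$ have real coordinate $E\in\mathbb B$. Then there is an event $\Omega$ of high probability on which all $E_S$ lie in $\mathbb B$, and*
$$\mathbb E\,\mathbf 1_\Omega\Big|\sum_Sw_S\Psi(E_S)-\Psi(P(E))\Big|\prec\frac\beta{\sqrt N}.$$

*Proof.* By Lemma 4.3,
$$E_S=P(E)+\bar W_S+O(\eta/N),\qquad \bar W_S=\frac1{|S|}\sum_{i\in S}W_i,$$
where $W_1,\dots,W_d$ are independent $\beta$-noises. Let $\Omega=\{\max_i\|W_i\|\le\eta\}$. It has high probability by (4.3).

The ball of radius $r/2$ about $P(E)$ lies in $\mathbb B$. Let $\Psi_j$ be the symmetric $j$-linear Taylor coefficients of $\Psi$ at $P(E)$. Cauchy's estimate and polarization give $\|\Psi_j\|\le C^jr^{1-j}$ for $j\ge1$. On $\Omega$ we therefore have
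$$\Psi(E_S)=Q(\bar W_S)+O(\eta/N),\qquad Q(W)=\sum_{j=0}^d\Psi_j(W,\dots,W).$$

Apply the polarization identity to the homogeneous polynomial $(t,W)\mapsto t^dQ(W/t)$ at the points $(1,W_1),\dots,(1,W_d)$. This gives
$$\sum_Sw_SQ(\bar W_S)=\Psi(P(E))+\sum_{j=1}^d\binom dj^{-1}\sum_{i_1<\dots<i_j}\Psi_j(W_{i_1},\dots,W_{i_j}).$$

In each term, condition on all the noises but the last, on the event that their norms are at most $\eta$. The term is then a linear functional of $W_{i_j}$, bounded by $C$ with respect to the operator norm. By duality and the singular value decomposition, it equals
$$\sum_lt_l\,\mathbf u_l^\top W_{i_j}\mathbf v_l,\qquad\sum_l|t_l|\le C,$$
for some unit vectors $\mathbf u_l,\mathbf v_l$. By Definition 3.3, its conditional mean modulus is $\prec\beta/\sqrt N$. Finally, $\eta/N\le\beta/\sqrt N$. ∎

*Completion of the proof.* Starting from $A$, form children recursively to depth $d$. The weight of a node is the product of the weights along its path. The tree has bounded size and bounded weights. Let $\hat\alpha$ be the weighted sum of $\Theta$ over the leaves.

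For $0\le t\le d$, let $\Psi^{[t]}$ be the composition of $\Theta$ with the $(d-t)$th iterate of $P$. Since $P(\mathbb B)\subset\mathbb B$, each $\Psi^{[t]}$ satisfies the hypotheses of Lemma 4.4. Let $V_t$ be the weighted sum of $\Psi^{[t]}$ over the nodes of depth $t$. Then $V_d=\hat\alpha$, and Lemma 4.3(i) gives
$$|V_0-\alpha|\le CrN^{-3\delta d}\le\beta/\sqrt N .$$

We have $\Psi^{[t]}(E)=\Psi^{[t+1]}(P(E))$. So Lemma 4.4, applied conditionally at each node of depth $t$, bounds $V_{t+1}-V_t$. Summing over $t$, the mean of $|\hat\alpha-\alpha|$ on an event of high probability is at most
$$\frac{N^\delta\beta}{\sqrt N}=N^\delta\Big(\frac h{\rho_\gamma}\Big)^{1-\gamma/2}\frac{\rho_\gamma}{\sqrt M}\le N^{(5+12/\gamma)\delta}\frac{\rho_\gamma}{\sqrt M}.$$
When $\nu$ is unknown, evaluating $\Theta$ at the leaves adds $O((MN)^{-1/2})$. The choice of $\delta$ completes the proof of Theorem 3.6. ∎

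## 5 Application to minimax rates

### 5.1 Matching bounds

**Theorem 5.1.** *Fix $\gamma\in(0,2)$ and $a,\varepsilon\in(0,1)$. Suppose that (B1) holds with $M\le N^{1-a}$, and put $\rho_\gamma=(M/N)^{1/\gamma}$. Let $\nu$ be a standardized Gamma law of shape $\gamma$, or a standardized $\mathrm{Beta}(\gamma,\gamma')$ law with $\gamma'\ge\gamma$. Let $\mathcal E_\gamma$ be defined with $L$ sufficiently large and $C_q\ge3^q$.*

*There is $c>0$ such that, for all large $N$, each risk below lies between $c$ times and $N^\varepsilon$ times the corresponding entry.*

| | $N^\varepsilon\rho_\gamma\le\Delta\le1$ | $0\le\Delta\le c\rho_\gamma$ |
|---|---|---|
| Known law: $R(\nu,\Delta)$ | $\rho_\gamma M^{-1/2}$ | $\rho_\gamma$ |
| Unknown law: $R(\mathcal E_\gamma,\Delta)$ | $\rho_\gamma M^{-1/2}+(MN)^{-1/2}$ | $\rho_\gamma+(MN)^{-1/2}$ |

**Remark 5.2.** Let $M\asymp N^b$ with $0<b<1$, and fix $\Delta\in(0,1]$. Then
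$$R(\mathcal E_\gamma,\Delta)=N^{-\frac b2-\min\{\frac12,\frac{1-b}\gamma\}+o(1)} .$$
The rate exponent is larger than $1/2$ throughout this range, and it tends to $1/2$ at both ends. Its maximum is $1-\gamma/4$, reached at $b=1-\gamma/2$. The gain thus occurs in the intermediate growth rates that the asymptotic framework of [12] was designed to include.

### 5.2 Proof of Theorem 5.1

Each listed law satisfies (E1) and (E2) with suitable constants. The upper bounds therefore follow from Theorem 3.6.

These laws have $p=0$. Their mass within distance $O(t)$ of a finite endpoint is $O(t^\gamma)$. At a small distance $u$ from an endpoint, the squared derivative of $\sqrt f$ is $O(u^{\gamma-3})$, and away from the endpoints it is integrable. Hence
$$\omega(t)\le Ct^\gamma+Ct^2\int_t^1u^{\gamma-3}\,\mathrm du\le Ct^\gamma .$$
So (2.1) holds with $\rho=c\rho_\gamma$. Theorem 2.1(i) with $\alpha_0=3$ and Theorem 2.2 give the lower bounds in the first row. They also apply to the second row, because $\mathcal E_\gamma$ contains the standardized $\mathrm{Beta}(\gamma,\gamma)$ law $\nu_0$, which is supported in $[-\sqrt5,\sqrt5]$.

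It remains to prove that $R(\mathcal E_\gamma,1)\ge c(MN)^{-1/2}$. Let $t=c'(MN)^{-1/2}$ and $v=\operatorname{Var}_{\nu_0}(x^2)>0$. The law
$$\nu'(\mathrm dx)=\big(1+t(x^2-1)\big)\,\nu_0(\mathrm dx)$$
is symmetric and has variance $s^2=1+tv$. For large $N$, its standardization $\nu_1$ lies in $\mathcal E_\gamma$.

Put $T_0=\operatorname{diag}(\sqrt3,1,\dots,1)$ and $T_1=sT_0$. Both lie in $\mathcal T(1)$, and their spikes differ by $3tv$. Under $(T_0,\nu_0)$ and $(T_1,\nu_1)$, the data have the form $T_0X$, where the entries of $X$ have law $\nu_0$ and $\nu'$ respectively. The chi-square divergence between the two data laws is
$$(1+t^2v)^{MN}-1,$$
which is at most $1$ when $c'$ is small. The two-point testing bound completes the proof. ∎
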